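# A complexity threshold between two and three dominance constraints in scenario-separable stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex stochastic optimization problems with $m$ second order dominance constraints, finitely many scenarios, and a separate decision in each scenario. Their complexity changes between $m=2$ and $m=3$ in two senses. When the decisions are mixtures of explicitly listed alternatives, the problem is solvable in strongly polynomial time for $m\le2$; for $m=3$ this holds if and only if it holds for all linear programs. When the outcomes are continuous concave functions with values in $[0,1]$, accessed through scenario subproblems, a feasible problem with $m\le2$ is solved to accuracy $\varepsilon$, in objective and constraints, in $O(\log^5(1/\varepsilon))$ rounds, whatever the number of scenarios. For $m=3$ even randomized methods need $\varepsilon^{-c}$ rounds in the worst case, for a constant $c>0$. The first result rests on a strongly polynomial algorithm for minimizing sums of convex piecewise linear functions of two variables.

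**Key words.** Stochastic Programming – Stochastic Dominance – Decomposition – Strongly Polynomial Algorithms – Oracle Complexity

## 1. Introduction

A dominance constraint compares the whole distribution of an outcome with that of a benchmark. It therefore links decisions which could otherwise be made scenario by scenario. Such constraints were introduced into optimization by Dentcheva and Ruszczyński [8]. In [9] they treated several nonlinear outcomes and showed that random prices separate the decisions from the dominance relations. This leads to decomposition methods, but leaves open how hard it is to find the prices.

We examine this question for the problem

$$\max\ \mathbb E[H(z)] \tag{1}$$

$$\text{subject to } G_i(z)\succeq_{(2)}Y_i,\quad i=1,\dots,m, \tag{2}$$

$$z=(z_1,\dots,z_n)\in Z_1\times\dots\times Z_n. \tag{3}$$

There are $n$ scenarios, with probabilities $p_j>0$. In scenario $j$ the outcomes $H(z)$ and $G_i(z)$ take the values $h_j(z_j)$ and $g_{ij}(z_j)$. The sets $Z_j$ are nonempty compact convex subsets of Euclidean spaces, and the functions $h_j$, $g_{ij}$ are concave and continuous. Outcomes and benchmarks are scaled to lie in $[0,1]$. The relation $X\succeq_{(2)}Y$ means that

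$$F_2(X;\eta):=\mathbb E[(\eta-X)_+]\le F_2(Y;\eta)\quad\text{for all }\eta\in\mathbb R.$$

Only (2) links the scenarios, so this model isolates the difficulty caused by dominance.

Each relation in (2) amounts to as many as $n$ scalar constraints. Nevertheless, the number $m$ of relations turns out to be decisive.

| | $m\le 2$ | $m=3$ |
|---|---|---|
| Exact solution, listed alternatives | strongly polynomial (Theorem 3) | equivalent to general linear programming (Theorem 5) |
| Rounds of scenario subproblems for an $\varepsilon$-solution | $O(\log^5(1/\varepsilon))$ for every $n$ (Theorem 4) | at least $\varepsilon^{-c}$ in the worst case (Theorem 6) |

The existence of a strongly polynomial algorithm for linear programming is open; its real-number version is Smale's ninth problem [23]. Following the feasibility algorithms of Megiddo [17] and Végh [24], Dadush, Koh, Natura, Olver and Végh [5] found one for programs with two nonzero entries in each row or in each column. Our problem with $m=2$ has three entries per column. In Theorem 2 we use their algorithm as a subroutine to solve a larger class, dual to the minimization of arbitrary sums of convex piecewise linear functions of two variables. For $m=1$ the problem is a separable concave maximization over a polymatroid, which is classical [12].

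Linear programming formulations and cutting plane methods for dominance constraints are developed in [9, 16, 22]. Sampling methods have iteration bounds polynomial in $1/\varepsilon$ (see [4]). At high accuracy, the general bounds for $n$ blocks of bounded dimension are about $\sqrt n$ interior point steps [19], or about $n$ sequential calls to single blocks [10]. We know of no earlier bound for two dominance constraints that is both independent of $n$ and polylogarithmic in $1/\varepsilon$. Such a bound also holds for two-stage problems with relatively complete recourse, with polynomial dependence on the first stage dimension (Corollary 2).

Section 2 fixes the models of computation and gives a network formulation. Sections 3 and 4 contain the two algorithms. In Section 5 we encode linear systems by three dominance constraints, and in Section 6 we prove the lower bound.

## 2. The network formulation

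We identify random variables with their vectors of realizations and write $g_j=(g_{1j},\dots,g_{mj})$. The violation of the dominance constraints by $X=(X_1,\dots,X_m)$ is

$$V(X)=\max_i\ \sup_{\eta}\ [F_2(X_i;\eta)-F_2(Y_i;\eta)].$$

For outcomes in $[0,1]$ this is a convex function with values in $[0,1]$, and

$$V(X')\le V(X)+\mathbb E\,\|(X-X')_+\|_1. \tag{4}$$

**Definition 1.** An *$\varepsilon$-solution* of a feasible problem (1)–(3) is a point $z$ satisfying (3) such that $V(G(z))\le\varepsilon$ and $\mathbb E[H(z)]$ is at least the optimal value minus $\varepsilon$.

**Definition 2.** In one *round* a method chooses prices $\theta_j\in\mathbb R^m_+$, $j=1,\dots,n$. For every $j$ it receives a maximizer in

$$\sigma_j(\theta_j)=\max_{z_j\in Z_j}\ [h_j(z_j)+\langle\theta_j,g_j(z_j)\rangle], \tag{5}$$

together with its outcomes. The method knows the probabilities and the benchmarks. It learns about $Z_j$, $h_j$, $g_j$ only through rounds. Computation between rounds is not counted.

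A round is thus one evaluation of the dual functional $D_0$ of [9] and of a subgradient.

We call the problem *listed* if each $Z_j$ is the simplex of mixtures of finitely many alternatives, the outcomes are linear on it, and all data are given as rational numbers. Polyhedral scenario problems with a bounded number of variables can be put in this form by enumerating vertices. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and its intermediate numbers have length polynomial in the input length.

The next lemma is a version of a classical flow description of majorization (cf. [11]).

**Lemma 1.** *Let $y^0<\dots<y^r$ be the values of $Y$, and put $\Delta_l=y^l-y^{l-1}$ and $\alpha_l=P[Y\ge y^l]$. Then $X\succeq_{(2)}Y$ if and only if there are random variables $\xi_l$ such that*

$$X\ge y^0+\sum_{l=1}^r\Delta_l\xi_l,\qquad 0\le\xi_l\le1,\quad \mathbb E[\xi_l]=\alpha_l. \tag{6}$$

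*Proof.* Let $F_{-2}(X;t)=\min\{\mathbb E[\theta X]:0\le\theta\le1,\ \mathbb E[\theta]=t\}$. This is the integral of the quantile function over $[0,t]$. By [21], dominance is equivalent to $F_{-2}(X;t)\ge F_{-2}(Y;t)$ for all $t\in[0,1]$. We have

$$F_{-2}(Y;t)=y^0t+\sum_l\Delta_l(t+\alpha_l-1)_+ .$$

Since $\mathbb E[\theta\xi_l]\ge(t+\alpha_l-1)_+$ for every $\theta$ in the minimum, (6) implies dominance.

Conversely, let $X\succeq_{(2)}Y$ and let $\theta\ge0$. Define $\xi_l$ by filling the scenarios in increasing order of $\theta$ until its mean is $\alpha_l$. Put $X'=y^0+\sum_l\Delta_l\xi_l$. For each event $S=\{\theta>t\}$,

$$\mathbb E[1_SX']=F_{-2}(Y;P[S])\le\mathbb E[1_SX].$$

Integration over $t\ge0$ gives $\mathbb E[\theta X']\le\mathbb E[\theta X]$. The variables admitting a representation (6) form an upward closed polyhedron, and we have shown that $X$ cannot be strictly separated from it. □

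A listed problem is therefore a linear program in the mixture weights, the numbers $\xi_{ilj}\in[0,1]$, and slack variables. It has a row for each pair $(i,j)$, a row for each pair $(i,l)$, and equations saying that the weights in each scenario sum to one. Each $\xi_{ilj}$ occurs in two rows. Apart from their own sum, the weights of scenario $j$ occur only in the $m$ rows $(i,j)$.

## 3. Strong Polynomiality

We use the following result.

**Theorem 1** ([5])**.** *If $A$ has at most two nonzero entries in each column, then the problems $\max\{c^T\lambda:A\lambda=b,\ \lambda\ge0\}$ and $\min\{b^Ty:A^Ty\ge c\}$ are solvable in strongly polynomial time.*

Upper bounds on $\lambda$ are allowed as well. To impose $\lambda_k\le u_k$, add the row $\lambda_k+\lambda_k'=u_k$ with $\lambda'_k\ge0$, and replace $\lambda_k$ by $u_k-\lambda_k'$ in one of its old rows.

Let $I_1,\dots,I_n$ be disjoint nonempty sets of columns, called *groups*, and consider the problem

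$$\max\Big\{c^T\lambda:\ A\lambda=b,\ \ \lambda\ge0,\ \ \sum_{k\in I_j}\lambda_k=1,\ j=1,\dots,n\Big\}. \tag{7}$$

**Theorem 2.** *Assume that every column of $A$ has at most two nonzero entries, and that the nonzero entries of each group are confined to two rows. Then* (7) *is solvable in strongly polynomial time.*

We eliminate one *key* variable from each group, as in generalized upper bounding [6]. Its nonnegativity is then ensured by upper bounds on the other variables. To choose bounds that preserve an exact optimum, it suffices to know the grouped variables to inverse polynomial accuracy. We obtain that accuracy by the relaxation method of [2].

*Proof.* Let $N$ be the number of grouped variables and put $\delta=1/(3N^2)$. Norms and scalar products below involve only these variables. If (7) has an optimal solution, fix one and call it $\lambda^*$. If (7) is unbounded, let $\lambda^*$ be any feasible point.

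Given $v\in\mathbb R^N$, we shall either solve (7) or find $w\ne0$ such that, whenever $\lambda^*$ is defined,

$$\langle w,\lambda^*-v\rangle\ge\delta\|w\|_1. \tag{8}$$

Put $u_k=v_k+\delta$. In each group choose a key with the largest $v_k$. Let $B$ be the set of the other grouped indices.

*Case 1: $u_k<0$ for some $k$.* The $k$th unit vector satisfies (8).

*Case 2: $\sum_{k\in I_j\cap B}u_k>1$ for some $j$.* By the choice of the key,

$$\sum_{k\in I_j}v_k>(1-N\delta)(1+1/N)\ge1+N\delta .$$

Hence $w=-1_{I_j}$ satisfies (8).

*Case 3: neither of the above.* Eliminate the keys by the group equations. Denote the new data by $\tilde A,\tilde b,\tilde c$, dropping a constant from the objective. A grouped column of $\tilde A$ is a difference of two columns from one group, so it has at most two nonzero entries. By Theorem 1 we can solve

$$\max\{\tilde c^T\lambda:\ \tilde A\lambda=\tilde b,\ \ \lambda\ge0,\ \ \lambda_k\le u_k\ (k\in B)\}. \tag{9}$$

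Since Case 2 does not hold, every feasible point of (9) extends to a feasible point of (7). If (9) is unbounded, so is (7), and we stop. Conversely, recession directions of (7) vanish on all groups. Thus, if (7) is unbounded, (9) is unbounded or infeasible.

Put $\chi=1$ if (9) has an optimal solution, and $\chi=0$ if it is infeasible. Consider

$$\min\Big\{\tilde b^Ty+\sum_{k\in B}u_k(\chi\tilde c_k-y^T\tilde A_k)_+:\ y^T\tilde A_k\ge\chi\tilde c_k\text{ for ungrouped }k\Big\}. \tag{10}$$

For $\chi=1$ this is the dual of (9). For $\chi=0$ we add the bounds $-1\le y\le1$; the minimum is then negative by Farkas' lemma. As $u\ge0$, the identity

$$(c-ay_r-a'y_s)_+=\min\{t-a'y_s:\ t\ge a'y_s,\ t\ge c-ay_r\}$$

turns (10) into a program with two variables per inequality. We solve it by Theorem 1. Set $w_k=(\chi\tilde c_k-y^T\tilde A_k)_+$ for $k\in B$, and $w_k=0$ on the keys. Every feasible point $\lambda$ of (7) satisfies

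$$\chi\tilde c^T\lambda\le\tilde b^Ty+\langle w,\lambda\rangle. \tag{11}$$

If $w=0$ we stop. Indeed, (11) then shows that the solution of (9) is optimal for (7) when $\chi=1$, and that (7) is infeasible when $\chi=0$. Otherwise, for both values of $\chi$,

$$\tilde b^Ty+\langle w,u\rangle\le\chi\tilde c^T\lambda^* .$$

Together with (11) this gives $\langle w,\lambda^*-u\rangle\ge0$, which is (8).

The algorithm starts from $v=0$. Whenever it obtains $w$, it replaces $v$ by $v+\delta w/\|w\|_1$ and rounds each coordinate to a nearest multiple of $\delta^2/(8N)$.

Initially $\|\lambda^*-v\|_2^2\le N$. By (8), the unrounded step decreases this quantity by at least $2\delta^2-\delta^2=\delta^2$. Rounding moves $v$ by at most $\delta^2/(8\sqrt N)$, and so increases it by at most $\delta^2/2$. Hence, if (7) is feasible, there are at most $2N/\delta^2=18N^5$ updates. If this number is exceeded, we declare (7) infeasible.

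A coordinate can be rounded by binary search with $O(\log 2N)$ operations, and it has length $O(\log 2N)$. Each call of Theorem 1 is formed from $v$ and the original data alone. Thus the lengths of numbers do not accumulate, and the algorithm is strongly polynomial. □

**Corollary 1.** *Let each of $f_1,\dots,f_n$ be a function of at most two coordinates of $y$, given as a maximum of finitely many affine functions. Then $\sum_jf_j(y)$ can be minimized in strongly polynomial time, subject to any linear inequalities with at most two variables each.*

*Proof.* Write $f_j(y)=\max_{k\in I_j}(c_k-y^TA_k)$, and let the ungrouped columns describe the inequalities $y^TA_k\ge c_k$. The problem is the dual of (7) with $b=0$. If (7) has an optimal solution, the algorithm ends with $\chi=1$ and $w=0$. Each key then attains the maximum in $f_j(y)$, so the last $y$ has the same objective value as (7) and is optimal. Otherwise the problem is infeasible or unbounded, and Theorem 1 decides which. □

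**Theorem 3.** *Listed problems* (1)–(3) *with $m\le2$ are solvable in strongly polynomial time.*

*Proof.* Take the linear program following Lemma 1, and remove the upper bounds on $\xi_{ilj}$ as described after Theorem 1. The weights of scenario $j$ form a group confined to the rows $(i,j)$, $i\le2$. Theorem 2 applies. □

## 4. Duality and Decomposition

We return to general concave outcomes and take $m=2$; a single constraint can be repeated. Fix $\Lambda\ge1$ and $\tau\in(0,1/2]$, and put $\ell=\log(\Lambda/\tau)$. We shall solve the penalized problem

$$\varphi=\max_z\ \{\mathbb E[H(z)]-\Lambda V(G(z))\}. \tag{12}$$

Following [9], we introduce split variables $x_j\in[0,1]^2$, forming a random vector $X$, and prices $\theta_j\in[0,\Lambda]^2$. All extrema over $X$ and $\theta$ in this section are taken over these boxes. By the minimax theorem,

$$c_j(x):=\max_{\theta_j}\,[\langle\theta_j,x\rangle-\sigma_j(\theta_j)]=\min_{z_j\in Z_j}\big[-h_j(z_j)+\Lambda\|(x-g_j(z_j))_+\|_1\big]. \tag{13}$$

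Define

$$\Phi(X)=\sum_jp_jc_j(x_j)+\Lambda V(X),\qquad \Psi(\theta)=\sum_jp_j\sigma_j(\theta_j)+W(\theta),$$

where $W(\theta)=\max_X\{-\mathbb E\langle\theta,X\rangle-\Lambda V(X)\}$. Inequality (4) and the choice $X=G(z)$ show that $\min\Phi=-\varphi$. Another application of the minimax theorem gives $\min\Psi=\varphi$.

The duality gap splits as

$$\Gamma(X,\theta):=\Phi(X)+\Psi(\theta)=\sum_jp_j\gamma_j(x_j,\theta_j)+R(X,\theta), \tag{14}$$

where

$$\gamma_j(x_j,\theta_j)=c_j(x_j)+\sigma_j(\theta_j)-\langle\theta_j,x_j\rangle,\qquad R(X,\theta)=\Lambda V(X)+W(\theta)+\mathbb E\langle\theta,X\rangle .$$

The functions $\gamma_j$ and $R$ are nonnegative and convex in each of their two arguments. The function $R$ is known to the method.

**Lemma 2.** *Given $x\in[0,1]^2$, with $O(\ell)$ calls of* (5) *one can compute $c_j(x)$ to within $\tau/200$ and find a point $z_j\in Z_j$ attaining the minimum in* (13) *to within $\tau$.*

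*Proof.* Each call gives the value and a subgradient of $\sigma_j(\theta_j)-\langle\theta_j,x\rangle$, which is bounded in absolute value by $3\Lambda$. After $t$ calls, the center of gravity method finds the minimum to within $6\Lambda(1-1/e)^{t/2}$ [3, Thm. 2.1]. This proves the first claim.

The same answers would be valid if the scenario allowed only mixtures of the returned decisions, with linearly mixed outcomes. The same estimate therefore holds for the minimum in (13) over these mixtures. Find an optimal mixture and take the corresponding convex combination of decisions. By concavity, its outcomes are at least as large as the mixed outcomes. □

A convex function of two variables cannot in general be approximated to a fixed relative error from polylogarithmically many values. The following weaker approximation, at midpoints only, will suffice. It uses relative approximation on lines, in the spirit of [14].

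**Lemma 3.** *Let $f:[0,1]^2\to[0,M]$ be convex and $M$-Lipschitz in the maximum norm, where $M=5\Lambda$, and let $x\in[0,1]^2$. From $O(\ell^3)$ evaluations of $f$ with error at most $\tau/200$, one can construct a polyhedral convex function $\bar f\ge f$, possibly taking the value $+\infty$, such that*

$$\bar f\Big(\frac{x+y}2\Big)\le\frac7{12}\big(f(x)+f(y)\big)+3\tau\quad\text{for all }y\in[0,1]^2. \tag{15}$$

*Proof.* Put $f^\tau=f+\tau$. Each evaluation yields a number $\hat f$ with $f^\tau\le\hat f\le1.01f^\tau$. Let $\bar f$ be the largest convex function not exceeding $\hat f$ at the evaluated points, which we now specify. By convexity $\bar f\ge f$.

First consider a segment in the square. Evaluate its endpoints and its midpoint $c$, and let $U$ be the larger value of $\hat f$ at the endpoints. Accept the segment if $U\le1.05\hat f(c)$. Otherwise bisect it and treat both halves in the same way. On an accepted segment, reflection about $c$ and convexity give

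$$f^\tau\ge2f^\tau(c)-U\ge\Big(\frac2{1.01\cdot1.05}-1\Big)U\ge\frac67U .$$

Hence $\bar f\le U\le\frac76f^\tau$ there.

On a rejected segment, $f^\tau$ varies by a factor greater than $1.03$. Its length is therefore at least $0.03\tau/M$, so the depth of the bisection is $O(\ell)$. The function $\ln f^\tau$ is unimodal on the initial segment, with total variation at most $2\ln(1+M/\tau)$. Thus $O(\ell)$ segments are rejected at each depth. Altogether, $O(\ell^2)$ evaluations ensure $\bar f\le\frac76f^\tau$ on the initial segment.

Apply this procedure to the intersections of the square with the $O(\ell)$ lines

$$\{y:\ y_i=x_i\pm2^{-k}\},\qquad i=1,2,\quad \tau/(2M)<2^{-k}\le1 .$$

Also evaluate $x$ and the corners of the rectangle $\{y\in[0,1]^2:\|y-x\|_\infty\le\tau/M\}$.

Let $r=\|y-x\|_\infty$. If $r\le\tau/M$, the corners give $\bar f((x+y)/2)\le1.01(f(x)+2\tau)$. Since $f(x)\le f(y)+\tau$, (15) follows.

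If $r>\tau/M$, choose $2^{-k}\in(r/2,r]$. The point $w\in[x,y]$ at distance $2^{-k}$ from $x$ lies on one of our lines, and $(x+y)/2=(1-t)x+tw$ for some $t\in[0,1]$. Therefore

$$\bar f\Big(\frac{x+y}2\Big)\le\frac76\big[(1-t)f^\tau(x)+tf^\tau(w)\big]\le\frac7{12}\big[f^\tau(x)+f^\tau(y)\big],$$

which implies (15). □

The method below is a form of iterative refinement (cf. [1]). It improves the split variables and the prices together, and needs no curvature assumption.

**Theorem 4.** *Let $m\le2$ and $0<\varepsilon\le1/2$. A deterministic method finds an $\varepsilon$-solution of every feasible problem* (1)–(3) *in $O(\log^5(1/\varepsilon))$ rounds. The constant is absolute.*

*Proof.* Let $(X,\theta)$ be the current pair. For every $j$, apply Lemma 3 to $\gamma_j(\cdot,\theta_j)$ at $x_j$. Apply it also to $\gamma_j(x_j,\cdot)$ at $\theta_j$, after rescaling $[0,\Lambda]^2$ to the unit square. Both functions are bounded by $5\Lambda$ and are $2\Lambda$-Lipschitz. All scenarios are treated simultaneously, so by Lemma 2 this takes $O(\ell^4)$ rounds.

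Let $X'$ minimize the right side of (14) with $\theta$ fixed and each $\gamma_j(\cdot,\theta_j)$ replaced by its upper model. Define $\theta'$ in the same way with $X$ fixed. Let $X^*$ and $\theta^*$ minimize $\Phi$ and $\Psi$. We compare $X'$ with $(X+X^*)/2$, and $\theta'$ with $(\theta+\theta^*)/2$. By (15) and the convexity and nonnegativity of $R$,

$$\Gamma(X',\theta)\le\tfrac7{12}\big[\Gamma(X,\theta)+\Gamma(X^*,\theta)\big]+3\tau,$$

$$\Gamma(X,\theta')\le\tfrac7{12}\big[\Gamma(X,\theta)+\Gamma(X,\theta^*)\big]+3\tau .$$

Since $\Gamma=\Phi+\Psi$, the left sides sum to $\Gamma(X,\theta)+\Gamma(X',\theta')$. Since $\Gamma(X^*,\theta^*)=0$, we also have $\Gamma(X^*,\theta)+\Gamma(X,\theta^*)=\Gamma(X,\theta)$. Adding the inequalities gives

$$\Gamma(X',\theta')\le\tfrac34\Gamma(X,\theta)+6\tau .$$

The initial gap is $O(\Lambda)$. After $O(\ell)$ steps it is at most $25\tau$, and then $\Phi(X)\le-\varphi+25\tau$. Apply Lemma 2 at each $x_j$. By (4), the resulting decision satisfies

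$$\mathbb E[H(z)]-\Lambda V(G(z))\ge\varphi-26\tau. \tag{16}$$

The total number of rounds is $O(\ell^5)$.

Choose $\Lambda=2/\varepsilon$ and $\tau=\varepsilon/26$. The number $\varphi$ is at least the optimal value of (1)–(3), which is nonnegative. Thus (16) gives the required objective value, and also $\Lambda V(G(z))\le1+\varepsilon\le2$. □

Now add a first stage decision $z_0$ in a known compact convex set $Z_0\subset\mathbb R^N$. The constraints (3) become $(z_0,z_j)\in Z_j$, and the outcomes are continuous and jointly concave in $(z_0,z_j)$, with values in $[0,1]$. A round consists in choosing $z_0$ and the prices, and solving (5) with $z_0$ fixed.

**Corollary 2.** *Assume that $m\le2$, the two-stage problem is feasible, and every $z_0\in Z_0$ admits a recourse decision in every scenario. Let $Z_0$ contain the unit ball and lie in the concentric ball of radius $\varrho$. Then an $\varepsilon$-solution can be found in a number of rounds that is polynomial in $N$ and $\log(\varrho/\varepsilon)$ and independent of $n$.*

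*Proof.* Let $\Lambda=2/\varepsilon$. The value $\varphi(z_0)$ of (12) is concave in $z_0$ and lies in $[-\Lambda,1]$. The preceding proof computes it to within $O(\tau)$ in $O(\ell^5)$ rounds. This provides a weak membership oracle for

$$C=\{(z_0,t):\ z_0\in Z_0,\ -\Lambda-2\le t\le\varphi(z_0)\},$$

which contains the unit ball about $a=(0,-\Lambda-1)$. For a convex body with known inner and outer balls, weak linear optimization reduces to weak membership in oracle-polynomial time [13, Sec. 4.3]. Use this to maximize $t$ over $C$ with tolerance $\eta$, where $1/\eta$ is a sufficiently large polynomial in $\varrho/\varepsilon$. The returned point $v$ is within $\eta$ of $C$, so $(v+\eta a)/(1+\eta)\in C$. The first component of this point maximizes $\varphi$ to within $\varepsilon/2$. Finish by (16) with $\tau=\varepsilon/52$. □

## 5. Three Dominance Constraints

A *block system* has the form

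$$A\zeta=0,\qquad \zeta=(\zeta_b),\quad \zeta_b\in K_b\subseteq[0,1]^{d_b},\quad d_b\le3, \tag{17}$$

where the $K_b$ are nonempty polytopes and the entries of $A$ lie in $[-1,1]$. Its *size* is the number of blocks plus the number of nonzero entries. Constant terms can be represented by the block $\{1\}$.

Copying variables is a familiar device in universality proofs [7, 15]. Here the additional task is to obtain equations from dominance relations.

**Lemma 4.** *From a block system one can construct, in strongly polynomial time, a problem* (1)–(3) *with $m=3$, affine outcomes, and $n$ equally likely scenarios, where $n$ is linear in the size. The sets $Z_j$ are the $K_b$ and copies of $[0,1]$. All other data depend only on $A$ and the $d_b$. Moreover:*

(i) *the objective is at most $1/2$ on the feasible set, and this value is attained if and only if* (17) *is solvable;*

(ii) *if* (17) *is solvable, the blocks of every $\varepsilon$-solution, $\varepsilon\ge0$, satisfy $\|A\zeta\|_\infty\le36n^5\varepsilon$.*

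*Proof.* Let $v$ be the $i$th coordinate of a block, and suppose it occurs in $r$ equations. Introduce copies $v^0,\dots,v^r\in[0,1]$, and replace its $l$th occurrence by $v^l$. Give the original equations colour 1. Add the equation $v-v^0=0$ with colour $i$. Add the equations $v^{l-1}-v^l=0$ with alternating colours 2 and 3, starting with a colour different from $i$.

Make each block and each copy a scenario. Every scenario now occurs in at most one equation of each colour. Let $t_{ij}\in[-1,1]$ be the term of scenario $j$ in its equation of colour $i$, or zero if there is none.

For each $i$, partition the scenarios into classes: one class for each equation of colour $i$, and singletons for the remaining scenarios. Number the classes, and let $r_{ij}\in\{1,\dots,n\}$ be the class of $j$. Within each class choose numbers $o_{ij}$ with sum zero, all equal to $\pm1$ except for one zero in a class of odd size. Define the outcomes and benchmark values by

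$$g_{ij}=\frac{2r_{ij}+t_{ij}}{2n+1},\qquad y_{ij}=\frac{2r_{ij}+o_{ij}}{2n+1},\qquad h_j=\frac12-\frac1{6n}\sum_{i=1}^3(n+1-r_{ij})t_{ij}.$$

They all lie in $[0,1]$. Put $S_{ir}=\sum_{j:\,r_{ij}\le r}t_{ij}$. The threshold $\eta_r=(2r+1)/(2n+1)$ separates the first $r$ classes from the others. Hence

$$F_2(G_i;\eta_r)-F_2(Y_i;\eta_r)=-\frac{S_{ir}}{n(2n+1)},\qquad \mathbb E[H]=\frac12-\frac1{6n^2}\sum_{i=1}^3\sum_{r=1}^nS_{ir}. \tag{18}$$

At a feasible point all $S_{ir}$ are nonnegative. Thus $\mathbb E[H]\le1/2$, with equality only if all equations hold.

Conversely, suppose all equations hold. Within each class the vector $(t_{ij})$ lies in the zero-sum section of a cube. The vertices of this section are the permutations of $(o_{ij})$. By convexity, $\sum(\eta-g_{ij})_+\le\sum(\eta-y_{ij})_+$ within each class, for every $\eta$. The point is therefore feasible, which proves (i).

For an $\varepsilon$-solution, (18) gives $S_{ir}\ge-3n^2\varepsilon$ and $\sum S_{ir}\le6n^2\varepsilon$. Hence $S_{ir}\le15n^3\varepsilon$, and each coloured equation holds to within $18n^3\varepsilon$. A copy differs from its original by at most $18n^4\varepsilon$. Each equation has at most $n$ terms, and (ii) follows. □

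**Theorem 5.** *Listed problems with $m=3$ are solvable in strongly polynomial time if and only if all linear programs are. This remains true for equally likely scenarios with at most two alternatives each.*

*Proof.* Lemma 1 gives one direction. For the other, linear programming duality reduces any linear program to solving systems $Bx=b$, $x\ge0$, with integer data. By Cramer's rule, a solvable system has a solution with coordinates at most

$$M=\prod_i\Big(1+|b_i|+\sum_k|B_{ik}|\Big).$$

Substituting $x=M\zeta$ and dividing the equations by $M^2$ gives a block system with blocks $[0,1]$ and $\{1\}$. Apply Lemma 4 with $\varepsilon=0$. □

## 6. A Lower Bound

The second separation is unconditional.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose a randomized method finds, with probability at least $2/3$, an $\varepsilon$-solution of every feasible problem with $m=3$ and at most $1/\varepsilon$ equally likely scenarios. Then it uses at least $\varepsilon^{-c}$ rounds in the worst case.*

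We hide a path whose vertices must be discovered one after another, as in pointer chasing [20] and in lower bounds for parallel optimization [18]. The difficulty is that a convex problem permits mixtures of paths. We control these mixtures by spreading each test over many lines of a finite affine space.

*Proof.* Let $q$ be the largest power of two with $q^{100}\le1/\varepsilon$. All limits are taken as $q\to\infty$. Put

$$L=6\log_2q,\qquad T=\lfloor q^{1/5}\rfloor,\qquad\kappa=q^{-9/4}.$$

Each point of $\mathbb F_q^6$ lies on $s=(q^6-1)/(q-1)$ affine lines, where $q^5\le s\le2q^5$. There are $q^5s$ lines in all. Number the points $x$ of each line $\lambda$ by the odd integers $i_\lambda(x)\in\{1,3,\dots,2q-1\}$.

We also regard points as strings of $L$ bits. A *label* is a pair $a=(k,\beta)$ with $1\le k\le L$ and $\beta\in\{0,1\}$. A point *carries* $a$ if its $k$th bit is $\beta$.

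*Step 1: the random problem.* Put $w_0=0$, and let $w_1,\dots,w_T$ be independent uniform points. Call a triple $(t,x,a)$ *open* if $x=w_{t-1}$ and $w_t$ carries $a$. For every triple and every line $\lambda\ni x$, draw a bit $B(t,x,a,\lambda)$. Given the path, these bits are independent. Their mean is $1/2+\kappa$ for open triples and $1/2-\kappa$ for the others.

Let $e(i)=\big(1,\,i/(2q),\,i^2/(2q)^2\big)$. Define $K_{t,a,\lambda}$ as the convex hull of

- the *permanent* points $0,e(0),e(2),\dots,e(2q)$;
- the points $e(i_\lambda(x))$, $x\in\lambda$, for which $B(t,x,a,\lambda)=1$.

Our block system has blocks $\zeta_{t,a,\lambda}\in K_{t,a,\lambda}$ and scalar variables $\pi,\mu,u,u'$ in $[0,1]$. Its equations are

$$\sum_y\pi_1(x,y)=1_{\{x=0\}},\qquad\sum_y\pi_{t+1}(x,y)=\sum_{x'}\pi_t(x',x)\quad(t<T), \tag{19}$$

$$\mu_t(x,a)=\sum_{y\text{ carrying }a}\pi_t(x,y), \tag{20}$$

$$u_t(x,a,\lambda)+u'_t(x,a,\lambda)=\mu_t(x,a),\qquad\frac2s\sum_{\lambda\ni x}u_t(x,a,\lambda)=\mu_t(x,a), \tag{21}$$

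$$\zeta_{t,a,\lambda}=\sum_{x\in\lambda}u_t(x,a,\lambda)\,e(i_\lambda(x)). \tag{22}$$

The size is $O(TLq^{12})$. Lemma 4 produces a problem with $n\le q^{13}\le1/\varepsilon$, in which only the sets $K_{t,a,\lambda}$ are random.

Put $D=\kappa s/2$. Call the problem *regular* if, for every triple $(t,w_{t-1},a)$, the number of its bits equal to one is at least $s/2$ when it is open, and at most $s/2-D$ otherwise. By Hoeffding's inequality, regularity fails with probability at most $2LT\exp(-\sqrt q/2)=o(1)$.

A regular system is solvable. Send a unit flow $\pi$ along the path. For each open triple choose numbers $u\in[0,1]$ with sum $s/2$, supported on the lines whose bit is one.

*Step 2: an $\varepsilon$-solution of a regular problem determines $w_T$.* By Lemma 4, equations (19)–(22) hold to within $\rho=36q^{-35}$. Define

$$E_t=\sum_{x\ne w_{t-1}}\sum_y\pi_t(x,y),\qquad E_t'=\sum_x\sum_{y\ne w_t}\pi_t(x,y).$$

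By (19), $E_1\le q^6\rho$ and $E_{t+1}\le E'_t+q^6\rho$.

Fix $t$, put $w=w_{t-1}$, and let $a$ be a label not carried by $w_t$. Let $\mathcal N$ be the set of lines $\lambda\ni w$ with $B(t,w,a,\lambda)=0$. For $\lambda\in\mathcal N$, consider the linear functional on $\mathbb R^3$ taking $e(i)$ to $(i-i_\lambda(w))^2-1$. It is nonnegative on $K_{t,a,\lambda}$, and the absolute values of its coefficients sum to at most $16q^2$. Applying it to (22) gives

$$u_t(w,a,\lambda)\le4q^2\sum_{x\in\lambda\setminus\{w\}}u_t(x,a,\lambda)+16q^2\rho .$$

Each $x\ne w$ lies on exactly one line through $w$, and $u_t(x,a,\lambda)\le\sum_y\pi_t(x,y)+2\rho$. Summing over $\mathcal N$ yields the second inequality in

$$D\mu_t(w,a)-s\rho\le\sum_{\lambda\in\mathcal N}u_t(w,a,\lambda)\le4q^2E_t+O(q^8\rho).$$

The first follows from (21) and regularity.

Every $y\ne w_t$ carries one of the $L$ labels not carried by $w_t$. Moreover, $4q^2L/D\le1/T$ for large $q$. Summing over these labels and using (20), we obtain

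$$E'_t\le(1+1/T)E_t+O(q^9\rho).$$

Hence $E_T'=O(q^{10}\rho)=o(1)$. By (19), the total mass of $\pi_T$ is $1+o(1)$. Thus $w_T$ is the unique maximizer of $\sum_x\pi_T(x,y)$ over $y$.

*Step 3: each subproblem reveals at most one bit.* For a random block, (5) maximizes a linear function over $K_{t,a,\lambda}$. Choose a best permanent point by a fixed rule. At most one point $e(i)$ with odd $i$ is strictly better, because a quadratic function of $i$ cannot have two interior strict local maxima. The oracle returns this point if it exists and its bit is one, and returns the permanent point otherwise. This answer is correct. It depends on at most one bit, whose position is determined by the prices.

*Step 4: $T-1$ rounds do not reveal $w_T$.* Fix the random seed of a method that uses at most $T-1$ rounds. Generate each bit when it is first read. Call a reading of a bit with index $t$ in round $r$ *early* if $r<t$.

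Consider a modified experiment in which every bit first read early has mean $1/2-\kappa$, whether or not its triple is open. There the answers in the first $r$ rounds are independent of $w_{r+1},\dots,w_T$. In particular, the output identifies $w_T$ with probability at most $q^{-6}$.

In the modified experiment, the positions read in round $r$ are independent of $w_r,\dots,w_T$. An early reading therefore concerns an open triple with probability at most $q^{-6}$. There are $2LTq^5s$ random blocks, so the expected number of early readings of open triples is at most $2LT^2s/q$.

The conditional distributions in the two experiments differ only at these readings. The relative entropy between bits with means $1/2-\kappa$ and $1/2+\kappa$ is at most $9\kappa^2$. By the chain rule, the relative entropy of the modified joint law of the path and the answers, with respect to the true one, is at most

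$$18LT^2\kappa^2s/q\le36Lq^{-1/10}=o(1).$$

By Pinsker's inequality, the method identifies $w_T$ with probability $o(1)$ in the true experiment as well. The bound is uniform in the seed.

Steps 1 and 2 show that a method satisfying the assumption of the theorem identifies $w_T$ with probability at least $2/3-o(1)$. It must therefore use at least $T$ rounds, and $T\ge\varepsilon^{-c}$ for a suitable $c>0$. □

We have not tried to optimize the exponents in Theorems 4 and 6. Their best values remain open.
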